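\documentclass[11pt, letterpaper]{article}
\usepackage{fullpage,microtype,parskip}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\Pois}{Pois}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Stab}{Stab}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\adv}{adv}
\DeclareMathOperator*{\avg}{avg}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ALG}{\mathsf{ALG}}
\newcommand{\Alo}{\underline{\mathsf{A}}}
\newcommand{\Ahi}{\overline{\mathsf{A}}}
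\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ent}{\mathsf{h}}

\title{Noise Sensitivity Determines Which Random Max-CSPs\\ Resist Overlap-Concentrated Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jones, Marwaha, Sandhu, and Shi showed that a random Max-CSP with random literal signs and large clause density behaves like a spin glass, whose mixture $\xi$ is the centered noise stability polynomial of the predicate. We ask which predicates this makes hard, with bounds that are uniform in the arity. We measure hardness by the best advantage over a random assignment among \emph{overlap-concentrated} algorithms, a class that contains all local algorithms. We prove three results.
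\begin{enumerate}
\item At any fixed clause density, the advantage tends to zero along a sequence of predicates if and only if the sequence is \emph{noise sensitive} in the sense of Benjamini, Kalai, and Schramm.
\item For every predicate, as the clause density $\alpha$ tends to infinity, the advantage is within universal constant factors of $\alpha^{-1/2}\int_0^1\sqrt{\xi'(t)\log\frac1{1-t}}\,dt$. The same integral estimates the algorithmic threshold $\ALG(\xi)$ of the Ising spin glass, for every mixture polynomial. It follows that the hardest monotone Boolean predicates of arity $k$ and mean in $[\frac14,\frac34]$ have large-density advantage of order $k^{-1/6}(\log k)^{1/3}\alpha^{-1/2}$.
\item Over all mixture polynomials, $\ALG(\xi)$ stays a universal constant factor below the first-moment bound $\sqrt{2\log 2\cdot\xi(1)}$.
\end{enumerate}
\end{abstract}

\tableofcontents
\newpage

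\section{Introduction}

Which constraints make a random optimization problem hard? In worst-case complexity, a predicate is called approximation resistant if efficient algorithms cannot beat a random assignment even on nearly satisfiable instances~\cite{Has01}. On random instances with $\alpha n$ clauses on $n$ variables, no fixed nonconstant predicate is resistant, because a local algorithm always gains something. The size of the gain, however, varies greatly from one predicate to another.

Jones, Marwaha, Sandhu, and Shi~\cite{JMSS22} identified the relevant invariant. For large $\alpha$, the random Max-CSP with predicate $f:\{\pm1\}^k\to[0,1]$ and random literal signs is governed by the spin glass with mixture
\begin{equation}\label{eq:xi}
\xi(s)=\xi_f(s)=\Stab_s[f]-\widehat f(\varnothing)^2=\sum_{j=1}^k\|f^{=j}\|^2s^j\,.
\end{equation}
For even $f$, they deduce that overlap-concentrated algorithms gain at most about $\ALG(\xi)/\sqrt\alpha$, where $\ALG$ is given by the extended Parisi formula. That formula is an infinite-dimensional minimization involving a nonlinear PDE. It can be evaluated numerically for one predicate at a time, but it does not say which predicates are hard.

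Noise stability, on the other hand, has a rich theory of its own. Its central dichotomy is due to Benjamini, Kalai, and Schramm~\cite{BKS99}, who call a sequence $(f_j)$ \emph{noise sensitive} if $\xi_{f_j}(s)\to0$ for every $s\in[0,1)$. Parity, tribes, iterated majority, and crossing events in critical planar percolation are noise sensitive, while majority is not. In view of~\eqref{eq:xi}, it is natural to ask:
\begin{quote}
\emph{Are the noise-sensitive predicates the hard ones? Can the algorithmic threshold be read directly from the noise stability curve?}
\end{quote}
For overlap-concentrated algorithms we answer both questions positively, the second up to universal constant factors.

\subsection{Main results}

Let $\adv(f,\alpha)$ be the largest amount by which an overlap-concentrated algorithm beats $\widehat f(\varnothing)$ in expectation, as $n\to\infty$ with $f$ and $\alpha$ fixed. Precise definitions are in Section~\ref{sec:prelim}. Predicates are nonconstant and $[0,1]$-valued, and we call them \emph{Boolean} if they are $\{0,1\}$-valued. None of our results assumes that $f$ is even.

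The first result holds at every density, including densities at which the spin glass approximation is not available.

\begin{theorem}[Resistance is noise sensitivity]\label{thm:ns}
Fix $\alpha>0$, and let $f_1,f_2,\dots$ be predicates of arbitrary arities. Then $\adv(f_j,\alpha)\to0$ if and only if $(f_j)$ is noise sensitive.
\end{theorem}

The algorithms do not fail for lack of good assignments. If the $f_j$ are Boolean and noise sensitive, with means at least $\mu_0>0$, and $\alpha\log(1/\mu_0)<\log2$, then the optimal value tends to $1$ (Proposition~\ref{prop:sat}).

For monotone Boolean functions, noise sensitivity is equivalent to $\sum_i\widehat{f_j}(\{i\})^2\to0$~\cite{BKS99}. So for these predicates, the degree-one Fourier coefficients alone decide whether all overlap-concentrated algorithms fail.

At large density we determine the order of the advantage. Define
\[
\Alo(f)=\liminf_{\alpha\to\infty}\sqrt\alpha\,\adv(f,\alpha)\,,\qquad
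\Ahi(f)=\limsup_{\alpha\to\infty}\sqrt\alpha\,\adv(f,\alpha)\,,
\]
and the two integrals
\begin{equation}\label{eq:DG}
\cD(\xi)=\int_0^1\sqrt{\tfrac12\,\xi'(t)\log\tfrac1{1-t}}\;dt\,,\qquad
\cG(\xi)=\int_0^1\sqrt{\xi'(t)}\;dt\,.
\end{equation}
In the language of Boolean functions, $\xi_f'(t)$ is the total $t$-stable influence of $f$.

\begin{theorem}[An integral formula for the threshold]\label{thm:formula}
There are absolute constants $c,C>0$ such that for every predicate $f$, with $\xi=\xi_f$,
\[
c\,\cD(\xi)\le\Alo(f)\le\Ahi(f)\le\ALG(\xi)\le C\,\cD(\xi)\,.
\]
Moreover, for every $\eps>0$ there is $C_\eps$, depending only on $\eps$, such that
\[
(1-\eps)\cD(\xi)-C_\eps\cG(\xi)\le\Alo(f)\le\ALG(\xi)\le(1+\eps)\cD(\xi)+C_\eps\cG(\xi)\,.
\]
The lower bounds are achieved by local algorithms. The bounds on $\ALG(\xi)$ hold for every mixture polynomial $\xi$.
\end{theorem}

The second display shows that $\cD$ is asymptotically exact whenever $\cG=o(\cD)$. This happens, for example, when the lowest degree present in $\xi$ tends to infinity (Fact~\ref{fact:DG}).

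Because the constants do not depend on the arity, we can solve extremal problems over predicates. We write $\asymp$ and $\lesssim$ for comparisons up to absolute constants.

\begin{corollary}[The hardest predicates]\label{cor:hardest}
The following hold as $k\to\infty$, and also with $\Ahi$ in place of $\Alo$.
\begin{enumerate}
\item Over all predicates of arity $k$,
\[\inf_f\ \Alo(f)/\sqrt{\Var f}=(1+o(1))\sqrt{2\log k/k}\,,\]
and parity attains this asymptotically.
\item Over all monotone Boolean predicates of arity $k$ with mean in $[\frac14,\frac34]$,
\[\min_f\ \Alo(f)\asymp k^{-1/6}(\log k)^{1/3}\,.\]
\end{enumerate}
\end{corollary}

We also ask how easy a predicate can be. The first moment method bounds the ground state energy of a spin glass by $\sqrt{2\log2\cdot\xi(1)}$, and this is asymptotically tight for $\xi(s)=s^k$~\cite{Der81,Tal00}. One might hope that a well-designed Fourier spectrum lets algorithms approach the same bound. This is impossible for overlap-concentrated algorithms.

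\begin{theorem}[A universal gap]\label{thm:gap}
There is an absolute constant $\delta>0$ such that $\ALG(\xi)\le(1-\delta)\sqrt{2\log2\cdot\xi(1)}$ for every mixture polynomial $\xi$. In particular, $\Ahi(f)\le(1-\delta)\sqrt{2\log2\cdot\Var f}$ for every predicate $f$.
\end{theorem}

The proof shows that, up to scaling, only one function $\xi$ could meet the bound. Its expansion begins
\[
\tfrac12s^2+\tfrac13s^3+\tfrac1{12}s^4+\tfrac15s^5-\tfrac3{10}s^6+\cdots,
\]
so the ideal predicate would have negative Fourier weight at degree six.

Section~\ref{sec:prelim} sets up the model and restates $\ALG$ as a problem about one bounded martingale. Section~\ref{sec:fixed} proves Theorem~\ref{thm:ns}. Section~\ref{sec:ogp} shows that $\Ahi(f)\le\ALG(\xi_f)$ for all predicates, and Section~\ref{sec:formula} completes the proof of Theorem~\ref{thm:formula}. Sections~\ref{sec:hardest} and~\ref{sec:gap} prove Corollary~\ref{cor:hardest} and Theorem~\ref{thm:gap}. Section~\ref{sec:discussion} lists open questions, and Appendix~\ref{app:mart} supplies two facts about the martingale problem.

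\subsection{Related work}

\paragraph*{Algorithmic thresholds.}
El Alaoui, Montanari, and Sellke~\cite{AMS20} introduced $\ALG$ and its dual control problem. They reach $\ALG$ by message passing when the extended Parisi functional has a minimizer. Huang and Sellke~\cite{HS21} proved the matching obstruction for even mixtures, using the branching overlap gap property (OGP). For CSPs, the obstruction for even predicates is due to~\cite{JMSS22}. Chen, Huang, and Marwaha~\cite{CHM23} gave a local algorithm reaching $\ALG$ for predicates with no linear part, again assuming that a minimizer exists. These works identify the threshold with a variational problem, which is known to be difficult to analyze~\cite{EA24}. Our contribution is to estimate it for all mixtures at once.

Section~\ref{sec:ogp} uses the tree of correlated instances from~\cite{HS21}, and the uniform concentration idea that Huang and Sellke developed for spherical models~\cite{HS23}. Our martingale problem is a variant of the control problem in~\cite{AMS20}, and is close to Mourrat's form of the Parisi formula~\cite{Mou23}.

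\paragraph*{Large arity.}
The results we know on the dependence on arity concern particular predicates. Symmetric multi-OGPs, which go back to Rahman and Vir\'ag~\cite{RV17}, appear at arbitrarily small energies in the pure $k$-spin model as $k\to\infty$~\cite{GJK23,Kiz23}. The hardness half of Theorem~\ref{thm:ns} uses the same forbidden structure. For Max-$k$XOR in the Gallager ensemble, Anschuetz, Gamarnik, and Lu~\cite{AGL25} prove an OGP at order $\sqrt{\log k/k}$, and show that the depth-one QAOA reaches this order. They also report the numerical fit $\ALG(s^k)\approx\sqrt{3.53\log k/k}$. The single-monomial case of Theorem~\ref{thm:formula} shows that the limiting constant is $2$.

\paragraph*{Beating a random assignment.}
Barak et al.~\cite{BMO15} obtain advantage $e^{-O(k)}/\sqrt D$ on triangle-free instances of degree $D$, by fixing a random set of variables and setting the rest greedily. We use the same split in Section~\ref{sec:fixed}, with a softer rule that avoids any loss in $k$ on random instances. The rule in Section~\ref{sec:formula} is a multi-stage relative of the threshold algorithms analyzed for Max-$k$XOR by Marwaha and Hadfield~\cite{MH21}.

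\paragraph*{Boolean functions and codes.}
Tribes and iterated majority were used to build noise-sensitive monotone functions in~\cite{MO03,OD04}. Our extremal example composes the two, with sizes chosen to balance two scales of~\eqref{eq:DG}. The function $F$ of Section~\ref{sec:gap} also governs the design of degree distributions for Raptor codes at low signal-to-noise ratio~\cite{ES06,SJL15}. That design problem is a decoding analogue of the question answered by Theorem~\ref{thm:gap}.

\section{Preliminaries}\label{sec:prelim}

Logarithms are natural, $\ent$ is the binary entropy function, and $R(x,y)=\frac1n\sum_ix_iy_i$ for $x,y\in\R^n$.

\subsection{Random CSPs}

Fix a predicate $f$ of arity $k$, and write $\mu=\widehat f(\varnothing)$. A \emph{random clause} $e$ consists of $k$ independent uniform indices $i_1,\dots,i_k\in[n]$ and $k$ independent uniform signs $\eps_1,\dots,\eps_k$. It defines the function $f_e(\sigma)=f(\eps_1\sigma_{i_1},\dots,\eps_k\sigma_{i_k})$. For $\sigma,\tau\in\{\pm1\}^n$,
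\begin{equation}\label{eq:cov}
\E f_e(\sigma)=\mu\,,\qquad\E f_e(\sigma)f_e(\tau)=\mu^2+\xi(R(\sigma,\tau))\,.
\end{equation}
Note that $\xi(1)=\Var f\le\frac14$. We extend $f$ multilinearly to $[-1,1]^k$.

We use the Poisson model of~\cite{JMSS22}. An instance $\cI$ of density $\alpha$ is a multiset of $\Pois(\alpha n)$ independent random clauses, and
\[\val_\cI(\sigma)=\frac1{\alpha n}\sum_{e\in\cI}f_e(\sigma)\,.\]
Two instances are \emph{$p$-correlated} if they are obtained from a common instance of density $p\alpha$ by adding independent instances of density $(1-p)\alpha$.

\subsection{Overlap-concentrated algorithms}

An algorithm maps an instance $\cI$ and an independent seed $\omega$ to $\cA(\cI,\omega)\in\{\pm1\}^n$. There is no restriction on its running time. For $p$-correlated instances $\cI^1,\cI^2$, let $R_p=R(\cA(\cI^1,\omega),\cA(\cI^2,\omega))$ and $\chi(p)=\E R_p$.

\begin{definition}[Overlap concentration~\cite{HS21,JMSS22}]
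The algorithm $\cA$ is \emph{overlap-concentrated} if, for every $\delta>0$,
\[\sup_{p\in[0,1]}\Pr\big[|R_p-\chi(p)|>\delta\big]\to0\qquad\text{as }n\to\infty\,.\]
We set $\adv(f,\alpha)=\sup_\cA\limsup_{n\to\infty}\E\val_\cI(\cA(\cI,\omega))-\mu$, where $\cA$ ranges over such algorithms.
\end{definition}

As in~\cite{HS21}, the concentration is uniform in $p$. We need this because we choose $p$ depending on $n$.

For each $n$, the function $\chi$ is continuous, because the law of $(\cI^1,\cI^2)$ is continuous in total variation. It is nonnegative and nondecreasing by Jensen's inequality, because $n\chi(p)$ is the mean squared norm of the conditional expectation of the output given $\omega$ and the shared clauses. Finally, $\chi(1)=1$.

An algorithm is \emph{local} if its seed consists of i.i.d.\ labels on the variables, and each output bit is a fixed function of the labeled neighborhood of that variable of some fixed radius. Local algorithms are overlap-concentrated (see also~\cite{CLSS22}). Indeed, $\cI^1\cup\cI^2$ has density at most $2\alpha$, so the neighborhoods of two distinct variables are asymptotically independent, and $\Var R_p\to0$ uniformly in $p$.

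The limiting expected value of a local algorithm is $\E f_e(\sigma)$, where $e$ is the root clause of the Poisson hypertree. In this tree each variable has $\Pois(\alpha)$ child clauses for each of the $k$ positions that it may occupy. We will use the following consequence of Parseval's identity. If $y_1,\dots,y_k$ are i.i.d.\ with $\E y_i^2=t$, and are independent of the signs of $e$, then each $\partial_if_e(y)$ is a symmetric random variable and
\begin{equation}\label{eq:influence}
\sum_{i\in e}\E\big(\partial_if_e(y)\big)^2=\sum_S|S|\widehat f(S)^2t^{|S|-1}=\xi'(t)\,.
\end{equation}

\subsection{Spin glasses}

A \emph{mixture polynomial} is a nonzero polynomial $\xi(s)=\sum_{j=1}^kc_j^2s^j$. We normalize its spin glass as the centered Gaussian polynomial $H$ on $\R^n$ with $\E H(x)H(y)=\xi(R(x,y))/n$.

\begin{theorem}[{\cite[Corollary 4.1]{JMSS22}}]\label{thm:transfer}
Let $A\in\{0,1\}^{\ell\times\ell'}$ and $b\in\R_{\ge0}^{\ell'}$ satisfy $Ab=\mathbf 1$. For $v\in[\ell']$, take independent instances of density $b_v\alpha$ and independent spin glasses of mixture $b_v\xi_f$. For $u\in[\ell]$, let $\cI_u$ and $H_u$ be their union and their sum over $\{v:A_{uv}=1\}$. Let $S$ be a nonempty set of $\ell$-tuples of assignments, defined by fixed open conditions on their overlaps. There is $C_\ell$, depending only on $\ell$, such that for $\alpha\ge C_\ell$,
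\[
\E\max_{S}\avg_u\val_{\cI_u}(\sigma_u)\le\mu+\frac1{\sqrt\alpha}\E\max_S\avg_uH_u(\sigma_u)+C_\ell\alpha^{-2/3}+o_n(1)\,.
\]
\end{theorem}

The threshold is $\ALG(\xi)=\inf_{\zeta\in\cL}\cP(\zeta)$, where
\[
\cP(\zeta)=\E_{Z\sim\mathcal N(0,1)}\Phi_\zeta\big(\sqrt{\xi'(0)}\,Z;0\big)-\frac12\int_0^1t\,\xi''(t)\zeta(t)\,dt\,.
\]
Here $\Phi_\zeta$ solves $\partial_t\Phi+\frac12\xi''(\partial_{xx}\Phi+\zeta(\partial_x\Phi)^2)=0$ with $\Phi(x;1)=|x|$. The class $\cL$ consists of the right-continuous $\zeta:[0,1)\to\R_{\ge0}$ for which $\xi''\zeta$ is integrable and has locally bounded variation. The Gaussian $Z$ accounts for the linear part of $\xi$. When $\xi'(0)=0$, this is the definition in~\cite{AMS20,JMSS22}.

\subsection{A martingale problem}

Let $B$ be a standard Brownian motion, let $\omega$ be an arbitrary independent seed, and let $\cF_s$ be generated by $\omega$ and $(B_r)_{r\le s}$. Put $T=\xi'(1)$. For an $\cF_T$-measurable random variable $\sigma\in[-1,1]$, write
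\[
M_s=\E[\sigma\mid\cF_s]=M_0+\int_0^s\beta_r\,dB_r\,.
\]

\begin{definition}[Admissible spin]
We call $\sigma$ \emph{$\eta$-admissible} if $\E M_{\xi'(t)}^2\ge t-\eta$ for all $t\in[0,1]$, and \emph{admissible} if it is $0$-admissible. Let $\cM_\eta(\xi)$ be the supremum of $\E[\sigma B_T]$ over $\eta$-admissible $\sigma$, and let $\cM=\cM_0$.
\end{definition}

An admissible $\sigma$ takes values in $\{\pm1\}$. Brownian scaling gives $\cM(\lambda\xi)=\sqrt\lambda\,\cM(\xi)$. The next proposition is proved in Appendix~\ref{app:mart}.

\begin{proposition}\label{prop:mart}
For every mixture polynomial, $\lim_{\eta\downarrow0}\cM_\eta(\xi)=\cM(\xi)=\ALG(\xi)$.
\end{proposition}

\subsection{The two integrals}

Write $L(t)=\log\frac1{1-t}$.

\begin{fact}\label{fact:DG}
We have $\cG(s^j)\le2/\sqrt j$, and $\cD(s^j)\sim\sqrt{2\log j/j}$ as $j\to\infty$. If every monomial of $\xi$ has degree at least $j$, then $\cD(\xi)/\cG(\xi)\ge\cD(s^j)/\cG(s^j)$. In particular, $\cG(\xi)\le\sqrt{8/\pi}\,\cD(\xi)$ for every mixture polynomial.
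\end{fact}
\begin{proof}
Directly, $\cG(s^j)=2\sqrt j/(j+1)$. The substitution $t=1-x/j$ gives
\[\cD(s^j)=j^{-1/2}\int_0^j(1-x/j)^{(j-1)/2}\sqrt{\tfrac12\log(j/x)}\,dx\,,\]
and dominated convergence gives the asymptotics. The comparison is Chebyshev's integral inequality for the measure $t^{(j-1)/2}dt$ and the nondecreasing functions $\sqrt{\xi'(t)/t^{j-1}}$ and $\sqrt{L(t)}$. Finally, $\cD(s)=\sqrt{\pi/8}$.
\end{proof}

\section{Noise sensitivity at a fixed clause density}\label{sec:fixed}

We prove Theorem~\ref{thm:ns} through two explicit bounds, neither of which involves the arity.

\begin{proposition}\label{prop:fixed-upper}
For every predicate $f$, every $\alpha>0$, and every integer $K\ge10$,
\[
\adv(f,\alpha)\le\frac{1+2/\alpha}{\log(1/v)}\,,\qquad\text{where }v=\frac1K+\xi(1-K^{-2})\,.
\]
\end{proposition}
\begin{proof}
Fix an overlap-concentrated algorithm and put $\delta=K^{-2}$. Let $p$ be the least value with $\chi(p)\ge1-2\delta$. Then either $p=0$ or $\chi(p)=1-2\delta$. Form $\cI_1,\dots,\cI_K$ from one shared instance of density $p\alpha$ and $K$ private instances of density $(1-p)\alpha$.

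Let $S$ be the set of tuples $(\sigma_1,\dots,\sigma_K)$ whose pairwise overlaps are at least $1-3\delta$ and, if $p>0$, at most $1-\delta$. The $K$ outputs of the algorithm lie in $S$ with probability $1-o_n(1)$. Each $\sigma_i$ in such a tuple is within Hamming distance $3\delta n/2$ of $\sigma_1$, so
\[|S|\le2^ne^{nK\ent(3\delta/2)}\le e^{2n}\,.\]

For a fixed tuple in $S$, let $X=\frac1K\sum_i\sum_{e\in\cI_i}(f_e(\sigma_i)-\mu)$. This is a compound Poisson variable whose jumps are centered and bounded by $1$. By~\eqref{eq:cov}, the jump from a shared clause has variance $K^{-2}\sum_{i,j}\xi(R(\sigma_i,\sigma_j))$, which is at most $v$ if $p>0$. The jump from a private clause has variance at most $K^{-2}$. Hence $\Var X\le\alpha nv$, and
\[\log\E e^{\lambda X}\le\alpha nv(e^\lambda-1-\lambda)\le\alpha n\qquad\text{for }\lambda=\log(1/v)>0\,.\]
It follows that $\E\max_SX_+\le\lambda^{-1}\log(1+e^{2n+\alpha n})$. Evaluated at the outputs of the algorithm, $X$ has expectation $\alpha n(\E\val-\mu)$. The event that the outputs miss $S$ contributes $o(n)$ to this expectation. Dividing by $\alpha n$ proves the claim.
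\end{proof}

\begin{proposition}\label{prop:fixed-lower}
For every predicate $f$ and every $\alpha>0$, a local algorithm achieves advantage at least
\[\tfrac1{10}\min\Big\{\xi'(\tfrac12),\ \sqrt{\xi'(\tfrac12)/\alpha}\Big\}\,.\]
\end{proposition}
\begin{proof}
Let $\lambda=\min\{1,(\alpha\xi'(\frac12))^{-1/2}\}$. Independently declare each variable \emph{free} with probability $\frac12$. Put $y_i=0$ if $i$ is free, and otherwise let $\sigma_i=y_i$ be a uniform sign. Then independently give each free variable a value $\sigma_i\in\{\pm1\}$ with mean
\[\sin\Big(\lambda\sum_{e\ni i}\partial_if_e(y)\Big)\,.\]

Let $e$ be the root clause of the hypertree, and let $g$ be $f_e$ as a function of its free variables. Then $\widehat g(\{i\})=\partial_if_e(y)$ for free $i$, and $\E\widehat g(\varnothing)=\mu$. The weight $W=\sum_i\widehat g(\{i\})^2$ is at most $\frac14$, and $\E W=\frac12\xi'(\frac12)$ by~\eqref{eq:influence}.

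The sums $Z_i=\sum_{e'\ni i,\,e'\ne e}\partial_if_{e'}(y)$ for $i\in e$ are i.i.d., symmetric, and independent of $g$. They have variance $\alpha\xi'(\frac12)$, so $\theta=\E\cos(\lambda Z_i)\in[\frac12,1]$. Given $g$, the free variables of $e$ are therefore independent with means $a_i=\theta\sin(\lambda\widehat g(\{i\}))$, and the expected value of the clause is $g(a)$.

Since $|\lambda\widehat g(\{i\})|\le\frac12$, the linear part of $g(a)$ is at least $0.9\,\theta\lambda W$. Also $\|a\|_2^2\le\theta\lambda W\le\frac14$. By Cauchy--Schwarz,
\[
\Big|\sum_{|S|\ge2}\widehat g(S)\prod_{i\in S}a_i\Big|\le\tfrac12\big(e^{\|a\|_2^2}-1-\|a\|_2^2\big)^{1/2}\le\tfrac12\|a\|_2^2\le\tfrac12\theta\lambda W\,.
\]
Thus $g(a)\ge\widehat g(\varnothing)+\lambda W/5$. Taking expectations completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ns}]
If $(f_j)$ is noise sensitive, Proposition~\ref{prop:fixed-upper} gives $\limsup_j\adv(f_j,\alpha)\le(1+2/\alpha)/\log K$ for every $K\ge10$. Conversely, if $\adv(f_j,\alpha)\to0$, then $\xi_{f_j}'(\frac12)\to0$ by Proposition~\ref{prop:fixed-lower}. So each coefficient of $\xi_{f_j}$ tends to zero. The coefficients are bounded by $\frac14$, and hence $\xi_{f_j}(s)\to0$ for all $s\in[0,1)$.
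\end{proof}

For comparison we bound the optimal value, using Frieze's combination of the second moment method with concentration~\cite{Fri90}.

\begin{proposition}\label{prop:sat}
Let $f$ be Boolean, and suppose that $q\in(0,1)$ satisfies $\alpha\log(1/\mu)<\log2-\ent(\frac{1-q}2)$. Then $\liminf_n\E\max_\sigma\val_\cI(\sigma)\ge1-\sqrt{\xi(q)}/\mu$.
\end{proposition}
\begin{proof}
At a cost of $o_n(1)$, we may use exactly $m=\lfloor\alpha n\rfloor$ clauses. Let $Z$ count satisfying assignments, and let $R$ be the overlap of two uniform assignments. By~\eqref{eq:cov},
\[
\frac{\E Z^2}{(\E Z)^2}=\E\big(1+\xi(R)/\mu^2\big)^m\le e^{m\xi(q)/\mu^2}+\mu^{-m}\Pr[|R|>q]=e^{m\xi(q)/\mu^2}+o_n(1)\,.
\]
So $\Pr[Z>0]\ge(1-o_n(1))e^{-m\xi(q)/\mu^2}$. If the optimal fraction of satisfied clauses has mean $1-x$, McDiarmid's inequality gives $\Pr[Z>0]\le e^{-2mx^2}$. Compare the two bounds.
\end{proof}

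\section{The branching OGP for arbitrary predicates}\label{sec:ogp}

The following bound is~\cite[Corollary 6.10]{JMSS22} when $f$ is even. We need it for all $f$, since no nonconstant monotone predicate is even.

\begin{proposition}\label{prop:ogp}
For every predicate $f$, we have $\Ahi(f)\le\cM(\xi_f)$.
\end{proposition}

\subsection{A tree of instances}

Fix a depth $N$, and then a branching number $K$ that is large in terms of $N$. In this section, constants may depend on $\xi$ and $N$ only. Put $t_d=(d+2)/(N+2)$ for $0\le d\le N$.

Fix $\alpha$ and an overlap-concentrated algorithm. For $d<N$, let $p_d$ be the least $p$ with $\chi(p)\ge t_d$, and let $p_N=1$. Then $\chi(p_d)=q_d:=\max\{t_d,\chi(0)\}$. Pass to a subsequence in $n$ along which the expected value of the algorithm tends to its limit superior and all $p_d,q_d$ converge. From now on $p_d,q_d$ denote the limits. They are nondecreasing in $d$, and $p_d=0$ whenever $q_d>t_d$. Therefore
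\begin{equation}\label{eq:params}
q_{d+1}-q_d\le q_d/2\,,\qquad T_d:=p_d\,\xi'(q_d)\le\xi'(t_d)\,,\qquad T_0\le\dots\le T_N=T\,.
\end{equation}
Put $s_d=\sqrt{T_{d+1}-T_d}$.

Consider the $K$-ary tree of depth $N$. Give each node at depth $d$ an independent instance of density $(p_d-p_{d-1})\alpha$ and an independent spin glass of mixture $(p_d-p_{d-1})\xi$, where $p_{-1}=0$. Let $\cI_v$ and $H_v$ be the union and the sum along the path from the root to $v$. Call a family of assignments $(\sigma_u)$ indexed by the leaves \emph{good} if
\[|R(\sigma_u,\sigma_{u'})-q_d|<1/K\]
whenever the least common ancestor of $u$ and $u'$ has depth $d$.

On the tree built from the $n$-dependent values of $p_d$, the outputs of the algorithm are good with probability $1-o_n(1)$. Passing to the limiting values changes $o(n)$ clauses in expectation. By Theorem~\ref{thm:transfer}, for large $\alpha$ the advantage of the algorithm is at most
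\begin{equation}\label{eq:to-gaussian}
\frac1{\sqrt\alpha}\limsup_n\E\max_{\text{good}}\avg_uH_u(\sigma_u)+C_{K^N}\,\alpha^{-2/3}\,.
\end{equation}

Given a good family, let $m_v$ be the average of $\sigma_u$ over the leaves below $v$. Its entries lie in the set $\Gamma$ of multiples of $K^{-N}$ in $[-1,1]$. If $v$ has depth $d$, then $|R(m_v,m_v)-q_d|\le2/K$.

For $d<N$ and $m\in\Gamma^n$, let $\cX_d(m)$ be the set of tuples $x=(x_1,\dots,x_K)\in(\Gamma^n)^K$ such that
\[
\avg_ix_i=m\,,\qquad|R(x_i,x_i)-q_{d+1}|\le2/K\,,\qquad|R(x_i,x_j)-q_d|\le2/K\quad(i\ne j)\,.
\]
For a node $v$ at depth $d$ with children $v1,\dots,vK$, and for $x\in\cX_d(m)$, define
\[X_v(x)=\avg_iH_{vi}(x_i)-H_v(m)\,.\]
A good family has $x^v:=(m_{v1},\dots,m_{vK})\in\cX_d(m_v)$, and its energy telescopes:
\begin{equation}\label{eq:telescope}
\avg_uH_u(\sigma_u)=H_{\rm root}(m_{\rm root})+\sum_{d=0}^{N-1}\ \avg_{v\text{ at depth }d}X_v(x^v)\,.
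\end{equation}

\subsection{One level of the tree}

The \emph{type} $\nu_x$ of $x\in\cX_d(m)$ is the law of $(m(a),x_i(a))$, for independent uniform $i\in[K]$ and $a\in[n]$. For a law $\nu$ on $\Gamma^2$, define
\[
W(\nu)=\max\big\{\E[ZY']:(Y,Y')\sim\nu,\ Z\sim\mathcal N(0,1)\text{ independent of }Y\big\}\,.
\]
The maximum is attained by coupling $Z$ and $Y'$ monotonically given $Y$. The function $W$ is concave, because $Z$ remains standard Gaussian and independent of $Y$ under a mixture of such couplings.

\begin{lemma}\label{lem:level}
Taking the maximum over all $d<N$, all $v$ at depth $d$, all $m\in\Gamma^n$, and all $x\in\cX_d(m)$,
\[\E\max\big[X_v(x)-s_dW(\nu_x)\big]\le C\sqrt{\log K/K}+o_n(1)\,.\]
\end{lemma}
\begin{proof}
Fix $v$, $m$, and a type $\nu$. Let $\cX$ be the set of $x\in\cX_d(m)$ of type $\nu$, assumed nonempty. Write $p,p',q,q'$ for $p_d,p_{d+1},q_d,q_{d+1}$.

For $x\in\cX$, both $R(x_i,m)$ and $R(m,m)$ equal $q+O(1/K)$. So for $x,y\in\cX$ and all $i,j$, Cauchy--Schwarz and~\eqref{eq:params} give
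\begin{equation}\label{eq:positive}
R(x_i,y_j)=q+R(x_i-m,y_j-m)+O(1/K)\ge q-(q'-q)-O(1/K)>0\,.
\end{equation}
This positivity replaces the evenness assumption, since every mixture is convex on $[0,1]$.

We have $n\E(X_v(x)-X_v(y))^2=Q(x,x)+Q(y,y)-2Q(x,y)$, where
\[
Q(x,y)=\frac p{K^2}\sum_{i,j}\xi(R(x_i,y_j))+\frac{p'-p}{K^2}\sum_i\xi(R(x_i,y_i))\,.
\]
The sum $\sum_{i,j}R(x_i,y_j)=K^2R(m,m)$ does not depend on $x,y$. In the double sum we may therefore replace $\xi$ by
\[\psi(r)=\xi(r)-\xi(q)-\xi'(q)(r-q)\,.\]
After this replacement, the terms with $i\ne j$ contribute $O(K^{-2})$ to $Q(x,x)$ and to $Q(y,y)$. By~\eqref{eq:positive}, they contribute a nonnegative amount to $Q(x,y)$.

The terms with $i=j$ involve the function $p\psi+(p'-p)\xi$. It is convex on $[0,1]$, and its derivative at $q'$ is $p'\xi'(q')-p\xi'(q)=s_d^2$. At $R(x_i,y_i)$ it lies above its tangent at $q'$. At $R(x_i,x_i)$ and $R(y_i,y_i)$ it is within $O(K^{-2})$ of that tangent. Altogether,
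\[
n\E\big(X_v(x)-X_v(y)\big)^2\le\frac{s_d^2}{K^2}\sum_iR(x_i-y_i,x_i-y_i)+\frac{C^2}{K^2}\,.
\]

Let $g_1,\dots,g_K\in\R^n$ and $(\gamma_x)_{x\in\cX}$ be independent standard Gaussians. The Sudakov--Fernique inequality gives
\[
\E\max_{x\in\cX}X_v(x)\le s_d\E\max_{x\in\cX}\avg_iR(g_i,x_i)+\frac C{K\sqrt n}\E\max_{x\in\cX}\gamma_x\,.
\]
The last term is $O(\sqrt{\log K/K})$, because $\log|\cX|\le nK\log|\Gamma|$. For the first term, let $x^*$ be the maximizer and let $(i,a)$ be uniform and independent of the Gaussians. Then $(Y,Y',Z)=(m(a),x_i^*(a),g_i(a))$ is a coupling allowed in the definition of $W(\nu)$. Hence
\[\E\max_{\cX}X_v\le s_dW(\nu)+O\big(\sqrt{\log K/K}\big)\,.\]

It remains to take the maximum over $(v,m,\nu)$. For each $x\in\cX$,
\[
n\Var X_v(x)=p\Big[\avg_{i,j}\xi(R(x_i,x_j))-2\avg_i\xi(R(x_i,m))+\xi(R(m,m))\Big]+O(1/K)=O(1/K)\,.
\]
By Gaussian concentration, $\max_\cX X_v$ is sub-Gaussian about its mean with variance proxy $O(1/(Kn))$. There are at most $|\Gamma|^ne^{o(n)}$ triples $(v,m,\nu)$, since the number of types is polynomial in $n$. So the largest deviation has expectation $O(\sqrt{\log K/K})+o_n(1)$.
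\end{proof}

\subsection{From the tree to a martingale}

\begin{proof}[Proof of Proposition~\ref{prop:ogp}]
We bound the terms of~\eqref{eq:telescope}. The root term vanishes if $p_0=0$. Otherwise $q_0=t_0$, so $R(m_{\rm root},m_{\rm root})\le3/N$. On $[-1,1]^n$ we have $n\E(H_{\rm root}(x)-H_{\rm root}(y))^2\le k^2R(x-y,x-y)$. By Sudakov--Fernique, the expected maximum of the root term is at most $k\sqrt{3/N}$.

Now fix a good family. Choose a uniform root-to-leaf path $(v_d)$ and a uniform coordinate $a$, and set $Y_d=m_{v_d}(a)$. Then $\E[Y_{d+1}\mid Y_d]=Y_d$ and $\E Y_d^2\ge t_d-2/K$. The law $\nu_d$ of $(Y_d,Y_{d+1})$ is the average of the types $\nu_{x^v}$ at depth $d$. By concavity, $\avg_vW(\nu_{x^v})\le W(\nu_d)$.

We realize these laws on the Brownian space. Let $Z_d=(B_{T_{d+1}}-B_{T_d})/s_d$, or let $Z_d$ be a fresh Gaussian from the seed if $s_d=0$. Sample $\widetilde Y_0$ from the seed, with the law of $Y_0$. Given $(\widetilde Y_d,Z_d)$, use fresh randomness from the seed to sample $\widetilde Y_{d+1}$ according to an optimal coupling for $W(\nu_d)$. This produces a Markov martingale, and $\sigma=\widetilde Y_N$ satisfies
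\[
\E[\sigma B_T]=\sum_ds_d\E[\widetilde Y_{d+1}Z_d]=\sum_ds_dW(\nu_d)\,.
\]
For $t\in[t_d,t_{d+1}]$, the variable $\widetilde Y_d=\E[\sigma\mid\widetilde Y_d]$ is $\cF_{\xi'(t)}$-measurable by~\eqref{eq:params}. Thus $\E M_{\xi'(t)}^2\ge t_d-2/K\ge t-3/N$. For $t<t_0$ the bound $\E M_{\xi'(t)}^2\ge t-3/N$ is trivial. So $\sigma$ is $(3/N)$-admissible, and $\sum_ds_dW(\nu_d)\le\cM_{3/N}(\xi)$ for every good family.

None of these bounds depends on $\alpha$ or on the algorithm. Combining them with~\eqref{eq:to-gaussian} and Lemma~\ref{lem:level},
\[\Ahi(f)\le\cM_{3/N}(\xi)+k\sqrt{3/N}+CN\sqrt{\log K/K}\,.\]
Let $K\to\infty$ and then $N\to\infty$, and apply Proposition~\ref{prop:mart}.
\end{proof}

\section{The threshold as an integral}\label{sec:formula}

Fix $\eps\in(0,\frac14)$. Both bounds use the grid
\[u_d=(1+\eps)^{-d}\,,\qquad t_d=1-u_d\qquad(d\ge0)\,.\]
In this section $C_\eps$ depends only on $\eps$.

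\subsection{The upper bound}

The logarithm in $\cD$ has a simple source. At time $\xi'(t)$, with $t$ close to $1$, the martingale $M$ is usually near $\pm1$. It can leave the boundary only on an event of probability about $1-t$. On such an event, $|B|$ can be as large as $\sqrt{2\xi'(t)L(t)}$, but not much larger.

\begin{proposition}\label{prop:upper}
For every mixture polynomial, $\cM(\xi)\le(1+O(\eps))\cD(\xi)+C_\eps\cG(\xi)$.
\end{proposition}
\begin{proof}
Let $\sigma$ be admissible. Put $a=1-\eps$, $S_0=0$, and $S_d=\xi'(t_d)$ for $d\ge1$. The intervals $J_d=[S_{d-1},S_d)$ partition $[0,T)$, and
\begin{equation}\label{eq:budget}
\E(1-M_s^2)\le u_{d-1}\qquad\text{for }s\ge S_{d-1}\,.
\end{equation}
Since $\xi'$ is nondecreasing,
\begin{equation}\label{eq:errorsum}
\sum_{d\ge1}u_{d-1}\sqrt{S_d}\le C_\eps\sum_{d\ge1}(t_{d+1}-t_d)\sqrt{\xi'(t_d)}\le C_\eps\cG(\xi)\,.
\end{equation}

Let $\Lambda^\pm$ be half the local time of $M$ at $\pm a$, and let $\Lambda=\Lambda^++\Lambda^-$. Apply Tanaka's formula to the truncation of $M$ to $[-a,a]$, whose final value is $a\sigma$. Multiplying by $B_T$ and taking expectations gives
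\begin{equation}\label{eq:tanaka}
a\E[\sigma B_T]=\E\int_0^T\mathbf 1_{|M_s|<a}\,\beta_s\,ds+\E\int_0^TB_s\,d(\Lambda^--\Lambda^+)_s\,.
\end{equation}

By~\eqref{eq:budget}, we have $\E\int_{J_d}\beta_s^2\,ds\le u_{d-1}$, and $\Pr[|M_s|<a]\le u_{d-1}/(1-a^2)$ on $J_d$. By Cauchy--Schwarz, $J_d$ contributes at most $C_\eps u_{d-1}\sqrt{S_d}$ to the first term of~\eqref{eq:tanaka}. That term is therefore at most $C_\eps\cG(\xi)$.

For the second term, note that $(|M_s|-a)_+-\Lambda_s$ is a martingale whose quadratic variation is at most that of $M$. Since $|M|\le1$, the Burkholder--Davis--Gundy inequalities bound each moment of $\Lambda_T$ by a constant depending only on the order of the moment. Furthermore,
\begin{equation}\label{eq:tail}
\E[\Lambda_T-\Lambda_{S_{d-1}}]=\E\min\{1-a,\,1-|M_{S_{d-1}}|\}\le\frac{\E(1-M_{S_{d-1}}^2)}{1+a}\le\frac{u_{d-1}}{1+a}\,.
\end{equation}
Let $b_d=\sqrt{2(1+\eps)S_dL(t_d)}$ and $E_d=(\sup_{s\le S_d}|B_s|-b_d)_+$. The second term of~\eqref{eq:tanaka} is at most
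\[\sum_{d\ge1}b_d\E[\Lambda_{S_d}-\Lambda_{S_{d-1}}]+\sum_{d\ge1}\E[E_d\Lambda_T]\,.\]
The Brownian maximal inequality gives $\Pr[E_d>y]\le2u_d^{1+\eps}e^{-y^2/(2S_d)}$, so $\|E_d\|_{1+\eps}\le C_\eps u_d\sqrt{S_d}$. By H\"older's inequality and~\eqref{eq:errorsum}, the second sum is at most $C_\eps\cG(\xi)$.

The sequence $b_d$ is nondecreasing. Summation by parts and~\eqref{eq:tail} bound the first sum by
\[
\frac1{1+a}\sum_{d\ge1}b_d(u_{d-1}-u_d)=\frac{1+\eps}{1+a}\sum_{d\ge1}b_d(t_{d+1}-t_d)\le\frac{2(1+\eps)^{3/2}}{1+a}\,\cD(\xi)\,.
\]
Dividing by $a$ completes the proof.
\end{proof}

\subsection{A local algorithm}

The algorithm gives each variable a random initial bias, and then rounds the variables in stages. Each rounding preserves the bias on average, and subject to this it follows the local field as closely as possible.

Let $\varphi$ be the standard Gaussian density. For $z\ge0$, put $b(z)=\int_{-z}^z\varphi$ and $v(z)=1-b(z)^2$.

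\begin{proposition}\label{prop:alg}
Let $(\pi_0,\dots,\pi_N)$ be a probability vector with $\pi_0>0$, and let $z_1,\dots,z_N\ge0$. Put $\tau_d=1-\sum_{d'\ge d}\pi_{d'}v(z_{d'})$ for $d\ge1$. Then, using local algorithms,
\[\Alo(f)\ge\sum_{d=1}^N2\pi_d\,\varphi(z_d)\sqrt{\xi'(\tau_d)}\,.\]
\end{proposition}
\begin{proof}
Fix $\kappa\in(0,1)$. Since $\tau_d\ge\pi_0>0$, we may set $\rho_d=\sqrt{(1-\kappa^2)/\xi'(\tau_d)}$. Each variable $i$ independently receives a stage $d_i\sim\pi$, a uniform sign $s_i$, and a standard Gaussian $\gamma_i$. If $d_i=0$, let $\Theta_i\equiv s_i$. If $d_i=d\ge1$, let
\[\Theta_i(h)=\sgn\big(s_iz_d+\rho_dh/\sqrt\alpha+\kappa\gamma_i\big)\,.\]
Define messages by induction on the stage of $i$:
\[
h_{e\to i}=\partial_if_e(y)\,,\quad\text{where }y_j=\begin{cases}x_{j\to e}&d_j<d_i\,,\\ s_jb(z_{d_j})&d_j\ge d_i\,,\end{cases}
\qquad x_{i\to e}=\Theta_i\Big(\sum_{e'\ni i,\ e'\ne e}h_{e'\to i}\Big)\,.
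\]
Variables of stage $0$ need no incoming messages, and the $O(1)$ expected clauses with a repeated variable are ignored. The output is $\sigma_i=\Theta_i(\sum_{e\ni i}h_{e\to i})$. This algorithm is local. We analyze it on the hypertree with root clause $e$, as $\alpha\to\infty$ with all other parameters fixed.

Given $d_i=d\ge1$, the inputs $y_j$ of a message to $i$ are i.i.d.\ with second moment exactly $\tau_d$. They are independent of the signs of the clause that sends the message. By~\eqref{eq:influence}, $\alpha^{-1/2}\sum_{e'\ni i,\,e'\ne e}h_{e'\to i}$ is a centered compound Poisson variable with variance $\xi'(\tau_d)$ and jumps $O(\alpha^{-1/2})$. It is therefore asymptotically Gaussian.

Condition on the signs of $e$ and on $(d_i,s_i)_{i\in e}$. For $d_i=d\ge1$, let $A_i$ be the argument of $\sgn$ in $x_i:=x_{i\to e}$, so that
\[x_i=\sgn A_i\,,\qquad\sigma_i=\sgn\big(A_i+\rho_dh_{e\to i}/\sqrt\alpha\big)\,.\]
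The $A_i$ are independent, and $A_i$ converges in law to $\mathcal N(s_iz_d,1)$. In particular, the mean of $x_i$ tends to $s_ib(z_d)$. Because of the term $\kappa\gamma_i$, the density of $A_i$ is bounded and Lipschitz uniformly in $\alpha$, and its value at $0$ tends to $\varphi(z_d)$.

The event $\sigma_i\ne x_i$ requires $|A_i|=O(\alpha^{-1/2})$. So it occurs for two variables of $e$ with probability $O(1/\alpha)$, and
\[
\E f_e(\sigma)=\E f_e(x)+\sum_{i\in e}\E\big[(\sigma_i-x_i)\,\partial_if_e(x)\big]+O(1/\alpha)\,.
\]
Here $\E f_e(x)=\mu$, since $x$ is independent of the signs of $e$.

Neither $h_{e\to i}$ nor $\partial_if_e(x)$ depends on $A_i$. Integrating over $A_i$ therefore replaces $\sigma_i-x_i$ by $(2\varphi(z_d)\rho_dh_{e\to i}+o(1))/\sqrt\alpha$. Next, integrate over the $x_j$ with $d_j\ge d$, on which $h_{e\to i}$ does not depend. By multilinearity, this replaces $\partial_if_e(x)$ by $h_{e\to i}+o(1)$. Finally,~\eqref{eq:influence} gives $\sum_{i\in e}\E[\mathbf 1_{d_i=d}\,h_{e\to i}^2]=\pi_d\xi'(\tau_d)$. Hence
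\[\sqrt\alpha\,\big(\E f_e(\sigma)-\mu\big)\to\sqrt{1-\kappa^2}\sum_{d=1}^N2\pi_d\varphi(z_d)\sqrt{\xi'(\tau_d)}\,.\]
Let $\kappa\to0$.
\end{proof}

\subsection{Choosing the stages}

\begin{lemma}\label{lem:schedule}
For every predicate, $\Alo(f)\ge\sqrt{2/\pi}\,\cG(\xi_f)$. Moreover, there are $d_0\ge1$ and positive weights $(a_d)_{d\ge d_0}$, depending only on $\eps$, such that $\cD_\eps(\xi):=\sum_{d\ge d_0}a_d\sqrt{\xi'(t_d)}$ satisfies
\[\Alo(f)\ge\cD_\eps(\xi_f)\qquad\text{and}\qquad\cD_\eps(\xi)\ge(1-2\eps)\cD(\xi)-C_\eps\cG(\xi)\]
for all predicates $f$ and all mixture polynomials $\xi$.
\end{lemma}
\begin{proof}
For the first claim, apply Proposition~\ref{prop:alg} with $\pi$ uniform and all $z_d=0$, and let $N\to\infty$.

For the second, choose $d_0$ with $\sum_{d\ge d_0}u_d^\eps<1$. Define $z_d$ by $v(z_d)=u_d^{1-\eps}$. Use the stages $d_0,\dots,N$, with
\[\pi_d=\frac{u_d-u_{d+1}}{v(z_d)}\quad(d_0\le d<N)\,,\qquad\pi_N=\frac{u_N}{v(z_N)}\,.\]
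Since $\pi_d\le u_d^\eps$, a positive probability remains for stage $0$. With these choices $\tau_d=t_d$. Letting $N\to\infty$ gives $\Alo(f)\ge\cD_\eps(\xi_f)$, where
\[a_d=(t_{d+1}-t_d)\cdot2\varphi(z_d)/v(z_d)\,.\]

If $P$ is the Gaussian tail probability at $z\ge0$, then $v(z)=4P(1-P)$. So $2\varphi(z+1)\le v(z)\le4\varphi(z)/z$, and it follows that
\[\frac{2\varphi(z)}{v(z)}\ge\frac z2\ge\sqrt{\tfrac12\log\tfrac1{v(z)}}-1\,.\]
Now use $t_{d+1}-t_d=(t_d-t_{d-1})/(1+\eps)$ and the monotonicity of $\xi'$ and $L$:
\[
\cD_\eps(\xi)\ge\frac{\sqrt{1-\eps}}{1+\eps}\int_{t_{d_0-1}}^1\sqrt{\tfrac12\xi'(t)L(t)}\,dt-\cG(\xi)\,.
\]
The missing integral over $[0,t_{d_0-1}]$ is at most $C_\eps\cG(\xi)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:formula}]
Propositions~\ref{prop:mart} and~\ref{prop:ogp} give $\Ahi(f)\le\ALG(\xi)=\cM(\xi)$. After rescaling $\eps$, the second display of the theorem follows from Proposition~\ref{prop:upper} and Lemma~\ref{lem:schedule}.

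Now fix $\eps=\frac12$ in that display. The upper bound $C\cD$ follows from $\cG\lesssim\cD$ (Fact~\ref{fact:DG}). The lower bound $c\cD$ follows from $\frac12\cD\le\Alo+C_{1/2}\cG$ and $\cG\lesssim\Alo$.

Finally, any mixture $\sum_jc_j^2s^j$ is a multiple of $\xi_f$ for the predicate $f=\frac12+\lambda\sum_jc_jx_1\cdots x_j$, with $\lambda>0$ small. The quantities $\ALG$, $\cD$, and $\cG$ are all homogeneous of degree $\frac12$. So the bounds on $\ALG$ hold for every mixture polynomial.
\end{proof}

\section{The hardest predicates}\label{sec:hardest}

We now prove Corollary~\ref{cor:hardest}. For $\xi=\sum_jc_j^2s^j$, the number $\sqrt{\xi'(t)}$ is the Euclidean norm of the vector $(c_j\sqrt{jt^{j-1}})_j$. The triangle inequality for this norm gives
\begin{equation}\label{eq:super}
\cD(\xi)^2\ge\sum_jc_j^2\,\cD(s^j)^2\,,\qquad\cD_\eps(\xi)^2\ge\sum_jc_j^2\,\cD_\eps(s^j)^2\,.
\end{equation}

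\subsection{All predicates}

\begin{proof}[Proof of Corollary~\ref{cor:hardest}, part 1]
Parity has $\xi(s)=\Var f\cdot s^k$, so Theorem~\ref{thm:formula} and Fact~\ref{fact:DG} give the stated value for it.

For any predicate of arity $k$, Lemma~\ref{lem:schedule} and~\eqref{eq:super} give $\Alo(f)\ge\sqrt{\Var f}\,\min_{j\le k}\cD_\eps(s^j)$. By Fact~\ref{fact:DG}, there is $j_0=j_0(\eps)\ge3$ such that $\cD_\eps(s^j)\ge(1-3\eps)\sqrt{2\log j/j}$ for $j\ge j_0$. This bound decreases in $j$. The values $\cD_\eps(s^j)$ for $j<j_0$ are positive and do not depend on $k$. So for large $k$, the minimum is at least $(1-3\eps)\sqrt{2\log k/k}$.
\end{proof}

\subsection{Monotone predicates}

By Theorem~\ref{thm:formula}, part 2 of Corollary~\ref{cor:hardest} follows from the next two lemmas. The exponent $1/6$ comes from a tradeoff. A monotone function with small total influence has weight at low degrees, while one with large total influence has weight at degree one.

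\begin{lemma}
If $f$ is a monotone Boolean predicate of arity $k\ge2$ with mean in $[\frac14,\frac34]$, then $\cD(\xi_f)\gtrsim k^{-1/6}(\log k)^{1/3}$.
\end{lemma}
\begin{proof}
Let $I=\xi'(1)=\sum_i\E(\partial_if)^2$. By monotonicity $\partial_if\in\{0,\frac12\}$, so $\sum_i\widehat f(\{i\})=2I$. Cauchy--Schwarz gives $\xi'(0)\ge4I^2/k$, and hence $\cD(\xi)\gtrsim I/\sqrt k$. This proves the claim if $I\ge(k\log k)^{1/3}$.

Otherwise, let $J=\lceil11(k\log k)^{1/3}\rceil$. The Fourier weight above degree $J$ is at most $I/J\le\frac1{11}$, while $\Var f\ge\frac3{16}$. By Fact~\ref{fact:DG}, $\cD(s^j)^2\gtrsim\log(2J)/J$ for all $j\le J$. So~\eqref{eq:super} gives $\cD(\xi)^2\gtrsim\log(2J)/J\asymp k^{-1/3}(\log k)^{2/3}$.
\end{proof}

\begin{lemma}
For all large $k$, there is a monotone Boolean predicate of arity $k$ with mean in $[\frac14,\frac34]$ and $\cD(\xi_f)\lesssim k^{-1/6}(\log k)^{1/3}$.
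\end{lemma}
\begin{proof}
Given a large integer $h$, let $w$ be the least integer with $2^w\ge h(9/8)^h$, so that $w\asymp h$. Let $g$ be the tribes function, the OR of $2^w$ disjoint ANDs of width $w$. Its mean lies in $[1-\frac1e,\frac34]$. Let $f$ be obtained by replacing each input of $g$ with an iterated majority-of-three of depth $h$, on disjoint sets of variables. Its arity is
\[k_h=w2^w3^h\asymp h^2(27/8)^h\,.\]
We show that $\cD(\xi_f)\lesssim(2/3)^{h/2}$, which is of order $k_h^{-1/6}(\log k_h)^{1/3}$. Since $k_{h+1}\lesssim k_h$, adding dummy variables then covers all large $k$.

\emph{The stability curve.} Majority-of-three, as a $\pm1$-valued function, is balanced and has stability $\psi(s)=(3s+s^3)/4$. Hence $\xi_f=\xi_g\circ\psi^{\circ h}$. Up to an additive constant, $\xi_g(s)$ equals $(1-2^{1-w}+(\frac{1+s}4)^w)^{2^w}$, the probability that $g$ vanishes at both of two $s$-correlated points. Therefore
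\begin{equation}\label{eq:tribes}
\xi_g'(s)\le w2^{-w}(1+s)^{w-1}\,.
\end{equation}

Define $(x_j)_{j\in\mathbb Z}$ by $x_0=\frac12$ and $\psi(x_j)=x_{j-1}$. The fixed points $0$ and $1$ of $\psi$ have multipliers $\frac34$ and $\frac32$, and the orbit converges to them geometrically. So $1-x_i\asymp(2/3)^i$ and $x_{-i}\asymp(3/4)^i$ for $i\ge0$. For the same reason,
\[
(\psi^{\circ h})'(x_j)=\prod_{i=j-h+1}^j\psi'(x_i)\lesssim
\begin{cases}(3/2)^j(3/4)^{h-j}&0\le j\le h\,,\\(3/2)^h&j\ge h\,.\end{cases}
\]
Splitting $[0,1)$ at the points $x_0,x_1,\dots$ gives
\[\cD(\xi_f)\lesssim\sum_{j\ge0}D_j\,,\qquad D_j=(2/3)^j\sqrt{(j+1)\,\xi_g'(x_{j-h})\,(\psi^{\circ h})'(x_j)}\,.\]

\emph{Terms with $j=h+i$ and $i\ge0$.} Put $y_i=w(2/3)^i$. By~\eqref{eq:tribes}, $\xi_g'(x_i)\le we^{-2cy_i}$ for an absolute $c>0$. Hence
\[D_j\lesssim(2/3)^{h/2}\sqrt{(h+i+1)/w}\;y_ie^{-cy_i}\,.\]
The factor $y_ie^{-cy_i}$ is bounded, and decays at least geometrically on both sides of $i=\log_{3/2}w$. Since $w\asymp h$, these terms sum to $O((2/3)^{h/2})$.

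\emph{Terms with $j=h-i$ and $1\le i\le h$.} Here
\[D_j^2\lesssim(j+1)(8/9)^j(3/4)^h\,\xi_g'(x_{-i})=(j+1)(2/3)^h(9/8)^i\,\xi_g'(x_{-i})\,.\]
There are $O(\log w)$ initial values of $i$ with $x_{-i}>1/w$. For them $\xi_g'(x_{-i})\le w(3/4)^{w-1}$, so together they contribute at most $(2/3)^{h/2}w^{O(1)}(3/4)^{w/2}$. For all other $i$, we have $\xi_g'(x_{-i})\le ew2^{-w}\lesssim(8/9)^h$. These terms contribute at most a constant times
\[(2/3)^{h/2}\sum_{j\ge0}\sqrt{(j+1)(8/9)^j}\lesssim(2/3)^{h/2}\,.\qedhere\]
\end{proof}

\section{No mixture reaches the first-moment bound}\label{sec:gap}

Let $X$ solve $dX_s=(1-X_s^2)\,dB_s$ with $X_0=0$. This process stays in $(-1,1)$. It describes the posterior mean of a uniform sign observed through a Gaussian channel. Put $F(s)=\E X_s^2$. Then $F$ is smooth on $[0,\infty)$, and $F'(s)=\E(1-X_s^2)^2>0$.

We first show that a nearly extremal martingale must be close to $X$, and that $\xi'$ must then be close to $F^{-1}$. Let $F_\xi(s)$ be the Lebesgue measure of $\{t\in[0,1]:\xi'(t)\le s\}$.

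\begin{lemma}[Stability]\label{lem:stability}
Suppose that $\xi(1)=2\log2$, and that $\sigma$ is admissible with $\E[\sigma B_T]=2\log2-\Delta$. Then $\Delta\ge0$, and
\[
\int_0^\infty\big|\E M_s^2-F_\xi(s)\big|\,ds\le2\Delta\,,\qquad\E(M_s-X_s)^2\le6\Delta e^{8s}\quad\text{for all }s\ge0\,.
\]
\end{lemma}
\begin{proof}
Put $V_s=1-M_s^2$. For $s>T$ we have $V_s=\beta_s=0$. Admissibility gives $\E M_s^2\ge F_\xi(s)$, and $\int_0^\infty(1-F_\xi)\,ds=\int_0^1\xi'\,dt=2\log2$. So the first integral in the lemma equals
\[\Delta_1:=2\log2-\E\int_0^\infty V_s\,ds\,.\]

Let $\phi(x)=\log2-\ent(\frac{1+x}2)$, so that $\phi''(x)=1/(1-x^2)$ and $\phi(x)\ge x^2/2$. Apply It\^o's formula to $\phi(rM_s)$ and let $r\uparrow1$. By monotone convergence, $\beta=0$ almost everywhere on $\{V=0\}$, and with the convention $0/0=0$,
\[\log2\ge\frac12\E M_0^2+\frac12\E\int_0^\infty\frac{\beta_s^2}{V_s}\,ds\,.\]
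Since $V\le1$, we have $2\beta\le\beta^2/V+V-(\beta-V)^2$. Also $\E[\sigma B_T]=\E\int_0^\infty\beta_s\,ds$. Combining these facts,
\[\E M_0^2+\Delta_1+\E\int_0^\infty(\beta_s-V_s)^2\,ds\le2\Delta\,.\]
This proves the first two claims. For the last, $|V-(1-X^2)|\le2|M-X|$, so the It\^o isometry gives
\[
\E(M_s-X_s)^2=\E M_0^2+\E\int_0^s\big(\beta_r-(1-X_r^2)\big)^2dr\le6\Delta+8\int_0^s\E(M_r-X_r)^2\,dr\,.
\]
Apply Gr\"onwall's inequality.
\end{proof}

\begin{lemma}\label{lem:series}
As $t\downarrow0$, we have $F^{-1}(t)=t+t^2+\frac13t^3+t^4-\frac95t^5+O(t^6)$.
\end{lemma}
\begin{proof}
The generator of $X$ is $\mathsf L=\frac12(1-x^2)^2\partial_{xx}$. With $y=1-x^2$, it satisfies
\[\mathsf Ly^j=2j(j-1)y^j-j(2j-1)y^{j+1}\,.\]
Therefore
\begin{align*}
\mathsf Ly&=-y^2\,,&\mathsf L^3y&=-16y^2+96y^3-90y^4\,,\\
\mathsf L^2y&=-4y^2+6y^3\,,&\mathsf L^4y&=-64y^2+1248y^3-3600y^4+2520y^5\,.
\end{align*}
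At $y=1$ we have $\mathsf Ly^j=-j$, so the values of $\mathsf Ly,\dots,\mathsf L^5y$ there are $-1,2,-10,104,-1816$. By It\^o's formula, these are the first five derivatives of $1-F$ at $0$. Thus
\[F(s)=s-s^2+\tfrac53s^3-\tfrac{13}3s^4+\tfrac{227}{15}s^5+O(s^6)\,.\]
For $s=t+t^2+\frac13t^3+t^4+bt^5$ we have, up to $O(t^6)$,
\[s^2=t^2+2t^3+\tfrac53t^4+\tfrac83t^5\,,\quad s^3=t^3+3t^4+4t^5\,,\quad s^4=t^4+4t^5\,,\quad s^5=t^5\,.\]
Substituting gives $F(s)=t+(b+\frac95)t^5+O(t^6)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Suppose that no such $\delta$ exists. By scaling and Proposition~\ref{prop:mart}, there are mixtures $\xi_j$ with $\xi_j(1)=2\log2$ and admissible spins whose deficits $\Delta_j$ tend to $0$. By Lemma~\ref{lem:stability}, $F_{\xi_j}\to F$ in $L^1$ on bounded intervals. These functions are monotone and $F$ is continuous, so the convergence holds at every $s>0$. Since $F$ is strictly increasing, it follows that $\xi_j'(t)\to F^{-1}(t)$ for every $t\in(0,F(1))$.

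The coefficients of $\xi_j$ lie in $[0,2\log2]$. Along a subsequence each coefficient converges, and then $\xi_j'$ converges on $[0,1)$ to a power series with nonnegative coefficients. This series equals $F^{-1}$ for small $t>0$, contradicting Lemma~\ref{lem:series}. The statement about predicates follows from $\Ahi(f)\le\ALG(\xi_f)$.
\end{proof}

\section{Discussion}\label{sec:discussion}

For overlap-concentrated algorithms, the identity between noise stability and the mixture polynomial turns average-case hardness into a question about Boolean functions. Estimates on the Fourier spectrum of a predicate now translate directly into estimates on its large-density threshold.

Our upper bounds concern only this class of algorithms. Theorem~\ref{thm:ns} is false for general polynomial-time algorithms, because Gaussian elimination solves satisfiable parity instances. It would be interesting to know whether any efficient algorithm retains a constant advantage, at fixed density, along a sequence of monotone noise-sensitive predicates.

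In Theorem~\ref{thm:formula} the constants are universal, but the density at which the estimate becomes accurate depends on the predicate. We do not know a two-sided estimate of $\adv(f,\alpha)$, tight up to constants, for all $f$ and $\alpha$ simultaneously.

Finally, the constant $\delta$ in Theorem~\ref{thm:gap} comes from a compactness argument. Its best value is open, as is the shape of the extremal mixtures.

\appendix

\section{The martingale problem and \texorpdfstring{$\ALG$}{ALG}}\label{app:mart}

The two lemmas below prove Proposition~\ref{prop:mart}. In both, we use that a coin in the seed can choose between two spins. This averages their values of $\E[\sigma B_T]$ and of $\E M_s^2$, because the coin is $\cF_0$-measurable.

\begin{lemma}\label{lem:slack}
If $\xi$ has degree at most $k$ and $\eta\in(0,1)$, then $(1-\eta)^{k/2+1}\cM_\eta(\xi)\le\cM(\xi)\le\cM_\eta(\xi)$.
\end{lemma}
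\begin{proof}
The second inequality is immediate. For the first, let $\sigma$ be $\eta$-admissible and put $r=1-\eta$. Round $\sigma$ to $\{\pm1\}$ without bias, using fresh randomness added to the seed. This preserves $\E[\sigma B_T]$ and does not decrease $\E M_s^2$.

Next, regard $\sigma$ as a function of the seed and the Brownian motion $B'_s=r^{k/2}B_{s/r^k}$. This multiplies the objective by $r^{k/2}$. Since $\xi'(t)/r^k\ge\xi'(\min\{t/r,1\})$, the new martingale has second moment at time $\xi'(t)$ at least $t/r-\eta$ for $t\le r$, and equal to $1$ for $t\ge r$.

Finally, replace $\sigma$ by the constant $1$ with probability $\eta$. This multiplies the objective by $r$. The result is admissible, because $\eta+r(t/r-\eta)\ge t$.
\end{proof}

\begin{lemma}
For every mixture polynomial, $\cM(\xi)=\ALG(\xi)$.
\end{lemma}
\begin{proof}
If $\xi$ is linear, both sides equal $\E|B_T|$. So assume that $\xi''>0$ on $(0,1]$.

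We use two standard facts about the Parisi PDE. First, $\Phi_\zeta$ depends continuously on $\zeta$, uniformly in $x$, for the norm $\int_0^1\xi''|\zeta|$~\cite[Section 6]{AMS20}. In particular, $\ALG$ is the infimum of $\cP$ over nonnegative step functions. Second, for such $\zeta$ we have the Auffinger--Chen representation~\cite{AC17}:
\[
\E\Phi_\zeta(B_{\xi'(0)};0)=\sup_u\E\Big[\Big|B_T+\int_0^1\xi''\zeta\,u_t\,dt\Big|-\frac12\int_0^1\xi''\zeta\,u_t^2\,dt\Big]\,.
\]
The supremum is over $[-1,1]$-valued processes that are progressively measurable for $(\cF_{\xi'(t)})_t$. Its proof, by It\^o's formula with optimal control $\partial_x\Phi_\zeta$, uses only that $\zeta\ge0$ and not that $\zeta$ is monotone.

Write $|y|=\max_{|\sigma|\le1}\sigma y$ and exchange the two suprema. For a given $\sigma$, the best control is $u_t=M_{\xi'(t)}$. Therefore
\begin{equation}\label{eq:lagrangian}
\cP(\zeta)=\sup_\sigma\Big\{\E[\sigma B_T]+\frac12\int_0^1\xi''(t)\zeta(t)\big(\E M_{\xi'(t)}^2-t\big)\,dt\Big\}\,,
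\end{equation}
where $\sigma$ ranges over all $\cF_T$-measurable variables in $[-1,1]$. Restricting to admissible $\sigma$ shows that $0\le\cM\le\ALG$.

For the converse, divide $[0,1]$ into $N$ equal intervals $J_1,\dots,J_N$, and put
\[e_0=\E[\sigma B_T]\,,\qquad e_i=\frac12\int_{J_i}\xi''(t)\big(\E M_{\xi'(t)}^2-t\big)\,dt\,.\]
The attainable vectors $(e_0,\dots,e_N)$ form a bounded convex set. Apply the minimax theorem to~\eqref{eq:lagrangian}, with $\zeta$ constant on each $J_i$ and taking values in $[0,\lambda]$. It yields a spin $\sigma$ with
\[e_0-\lambda\sum_{i=1}^N\max\{-e_i,0\}\ge\ALG-1/N\,.\]
Since $e_0\le\sqrt T$, for large $\lambda$ this forces $e_i\ge-\frac1{2N}\int_{J_i}\xi''$ for every $i$. So each $J_i$ contains a point $t$ with $\E M_{\xi'(t)}^2\ge t-1/N$. As $\E M_s^2$ is nonnegative and nondecreasing, $\sigma$ is $(3/N)$-admissible. Hence $\ALG\le\cM_{3/N}+1/N$. Let $N\to\infty$ and apply Lemma~\ref{lem:slack}.
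\end{proof}

\end{document}
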